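# Beyond Transfer Quantities: The Minimax Risk of Multi-Source Transfer Learning with Known Task Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. choose how many samples to transfer from each of $K$ sources by minimizing a K-L risk that depends on the tasks through one Gram matrix. Later work improves on this by weighting the sources. We determine the smallest risk that any estimator can guarantee from the same matrix. We give a non-asymptotic formula that is accurate up to a factor of 3 and the cost of one parameter. We also give a formula that is asymptotically exact as the dimension $d$ grows, and a spectral algorithm that attains it under a bounded-spectrum condition. Optimal signed weights can be improved by a factor of at most $d/(d-K)$ when $K<d$, and by at most 2 in multi-task learning. Both constants are sharp. With more sources, pooling can fail badly: in an example with equal sample sizes and mild discrepancies, all quantities and weights lose a factor of at least $d/10$.

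## 1 Introduction

Source data lower the variance of a target model and add bias. Zhang et al. [1] quantify this trade-off for a $d$-dimensional parametric model. If $N_0$ target samples are pooled with $n_k$ samples from source $k$, the K-L risk is, to first order,

$$
\frac12\left(\frac{d}{N_0+s}+\frac{n^\top\Gamma n}{(N_0+s)^2}\right),\qquad s=\sum_{k=1}^K n_k,\quad \Gamma=\Theta^\top J\Theta. \tag{1}
$$

Here $J$ is the Fisher information and $\Theta=[\theta_1-\theta_0,\dots,\theta_K-\theta_0]$. Their optimal transfer quantities minimize (1). A sequel [2] uses $\Gamma$ to optimize source weights as well.

Both results optimize over a restricted family of estimators. Existing minimax lower bounds [4, 5] do not show what this restriction costs. They concern a learner who knows only bounds on the source–target distances, and (1) can beat them when biases cancel. This leaves a basic question: *how small can the target risk be for a learner who knows $\Gamma$ and may use the samples in any way?*

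We start from the observation that $\Gamma$ fixes the task parameters up to a rigid motion. A source can therefore help by revealing the orientation of the configuration, even when averaging with it is of little use. Our contributions are as follows.

a) We bound the minimax risk from both sides for every dimension, number of sources, set of sample sizes and Gram matrix (Theorem 4). This gives sharp limits on the improvement over weighting (Theorem 5 and Proposition 9).

b) We find the exact high-dimensional minimax risk (Theorem 6) and an algorithm that attains it (Theorem 7).

c) We construct examples in which the optima of [1, 2] lose a factor of order $d$, and we locate a sharp threshold at which orientation starts to help (Proposition 8).

**Table 1: Comparison with earlier analyses.**

| Work | Known to the learner | Estimators covered | Result |
|---|---|---|---|
| [1] | $\Gamma$ | pooled subsamples | best quantities |
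| [2] | $\Gamma$ | weighted pooling | best weights |
| [4, 5] | distance bounds | all | minimax bounds |
| This work | $\Gamma$ | all | minimax bounds and exact asymptotic risk |

## 2 Related Work

Two bodies of work are closest to ours. In transfer learning theory, [1–3] optimize quantities or weights, and [4–6] prove minimax bounds over classes defined by distances. In matrix estimation, our reduction leads to the orthogonal Procrustes problem [7–9] and to rotationally invariant denoising [10, 11]. Appendix A describes what we take from these fields.

## 3 Problem Formulation

Task $k\in\{0,\dots,K\}$ supplies $N_k$ independent samples from $P_{X;\theta_k}$, where $\theta_k\in\mathbb R^d$. Task 0 is the target. Put

$$
N=\sum_{k=0}^K N_k,\qquad t_k=\Gamma_{kk}/d,\qquad T=\sum_{k=1}^K N_kt_k .
$$

Thus $t_k$ is the discrepancy used in [1], and $T$ is the total discrepancy. The risk of an estimator is $\mathbb E\,D(P_{X;\theta_0}\|P_{X;\hat\theta})$.

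We work in the model $P_{X;\theta}=\mathcal N(\theta,J^{-1})$, in which (1) is exact. We choose coordinates with $J=I$, so the loss is $\frac12\|\hat\theta-\theta_0\|^2$. Let $\bar X_k$ be the sample mean of task $k$. We compare three risks.

- $R_Q$ is the minimum of (1) over real $n_k\in[0,N_k]$.
- $R_W$ is the least risk of $\sum_{k=0}^K\omega_k\bar X_k$ over deterministic real weights with sum 1. Negative weights are allowed, so $R_W$ is at most the optimum of [2].
- $R^*$ is the minimax risk over all estimators, where the maximum is over all $(\theta_0,\dots,\theta_K)$ with Gram matrix $\Gamma$.

Taking $\omega_k=n_k/(N_0+s)$, with $n_0=N_0$, shows that $R^*\le R_W\le R_Q$. By standard arguments, $R^*$ also governs regular models in the local regime of [1].

**Lemma 1** (proved in Appendix B.2). *Let $\theta\mapsto P_{X;\theta}$ be an injective $C^3$ family of positive distributions on a finite alphabet, with a compact convex parameter set and nonsingular Fisher information. Let $\theta^\circ$ be an interior point with $J(\theta^\circ)=I$. Give task $k$ the parameter $\theta^\circ+v_k/\sqrt n$ and $nN_k$ samples. Let $R_{n,B}$ be the minimax K-L risk over all $(v_k)$ with Gram matrix $\Gamma$ and $\|v_0\|\le B$. Then both $\liminf_n nR_{n,B}$ and $\limsup_n nR_{n,B}$ tend to $R^*$ as $B\to\infty$.*

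## 4 Theoretical Analysis and Algorithm

We first reduce the problem to estimating an orthogonal matrix. We then treat one source and many sources, and finally give the algorithm.

From $\Gamma$, construct a *template* $a_0,\dots,a_K\in\mathbb R^d$ with the same pairwise distances as the task parameters. Center and rotate it so that

$$
\sum_k N_ka_k=0,\qquad \sum_k N_ka_ka_k^\top=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d).
$$

The admissible parameters are exactly $\theta_k=c+Oa_k$, with $c\in\mathbb R^d$ and $O$ orthogonal. Since $N_0a_0a_0^\top\preceq\Lambda$, and since the centroid minimizes the sum of squared distances,

$$
\sum_j \frac{a_{0j}^2}{\lambda_j}\le\frac1{N_0},\qquad \operatorname{rank}\Lambda\le K,\qquad \operatorname{tr}\Lambda\le Td. \tag{2}
$$

If $\lambda_j=0$ then $a_{0j}=0$, and we omit such $j$ from sums weighted by $a_{0j}^2$.

Let $O=[o_1,\dots,o_d]$ be Haar distributed, and let $Z$ be an independent matrix of independent standard normal entries. Define

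$$
Y=O\Lambda^{1/2}+Z,\qquad \varepsilon_j=\mathbb E\,\|o_j-\mathbb E[o_j\mid Y]\|^2 .
$$

**Lemma 2** (proved in Appendix B.1). *We have*

$$
R^*=\frac d{2N}+\frac12\sum_j a_{0j}^2\,\varepsilon_j,\qquad
R_W=\frac d{2N}+\frac12\sum_j a_{0j}^2\,\frac{d}{d+\lambda_j}.
$$

Under weighting, the error along axis $j$ depends on $\lambda_j$ alone. The optimal error $\varepsilon_j$ depends on the whole spectrum.

### 4.1 Single-Source Transfer Learning

With one source, the optimum of [1] can be improved only by a small constant.

**Proposition 3** (proved in Appendix B.4). *If $K=1$ and $d\ge2$, then*

$$
R_Q\le\frac{25}{16}\cdot\frac d{d-1}\,R^*.
$$

*In every dimension, the supremum of $R_Q/R^*$ is at least $25/16$.*

### 4.2 Multi-Source Transfer Learning

**Theorem 4** (proved in Appendix B.3). *For $\lambda_j>0$, put $h_j=\sum_{i\ne j}(\lambda_i+\lambda_j)^{-1}$. Then*

$$
\frac{h_j}{1+h_j}\le\varepsilon_j\le\min\left\{1,\ \sum_{i=1}^d\frac1{\max(\lambda_i,\lambda_j)}\right\}. \tag{3}
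$$

*Consequently,*

$$
R_-\le R^*\le 3R_-+\frac1{2N_0},\qquad\text{where}\quad R_-=\frac d{2N}+\frac12\sum_ja_{0j}^2\frac{h_j}{1+h_j}.
$$

The term $1/(2N_0)$ is the cost of estimating one parameter from the target sample. The lower bound limits every possible improvement over weighting.

**Theorem 5** (proved in Appendix B.4).

*(a) For fixed $d$ and $K$, the supremum of $R_W/R^*$ over Gram matrices and sample sizes equals $d/(d-K)$ if $K<d$. It is infinite if $K\ge d$.*

*(b) For $d\ge2$ and every $K$,*

$$
R_W\le\left(\frac d{d-1}\right)^2\left(1+\frac Td\right)R^*.
$$

So in high dimension, signed weights are optimal to first order if $K=o(d)$ or $T=o(d)$. We next compute the risk without either condition. Define

$$
h(r)=\sum_{i=1}^d\frac1{\lambda_i+r},\qquad \Phi(r)=r^2\bigl(1-h(r)\bigr).
$$

For $z>0$, the equation $\Phi(\zeta)=-z$ has at most one root $\zeta_z$ with positive imaginary part (Lemma 11). For $\lambda>0$, set

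$$
\mathcal E(\lambda)=1-\frac\lambda\pi\int_0^\infty\frac{\operatorname{Im}\zeta_z}{|\zeta_z|^2\,|\lambda+\zeta_z|^2}\,dz, \tag{4}
$$

where the integrand is zero if there is no such root.

**Theorem 6** (proved in Appendix B.5). *Fix $B$. As $d\to\infty$,*

$$
R^*=\frac d{2N}+\frac12\sum_ja_{0j}^2\,\mathcal E(\lambda_j)+o\!\left(\frac d{N_0}\right),
$$

*uniformly over all $K$, sample sizes and Gram matrices with $N_0\|a_0\|^2\le Bd$. Moreover, for every spectrum,*

$$
\lim_{\lambda\downarrow0}\mathcal E(\lambda)=\min\left\{1,\ \sum_i\lambda_i^{-1}\right\}, \tag{5}
$$

*with the convention $1/0=\infty$.*

By convexity, the hypothesis holds whenever $N_0t_k\le B$ for all $k$. This is the scale on which the quantities of [1] are nontrivial.

For negligible rank we have $h(r)\approx d/r$. Substituting $h(r)=d/r$ in (4) gives $d/(d+\lambda)$, which is the weighting formula. Equation (5) shows a threshold that weighting does not have. An axis with almost no signal of its own becomes partly recoverable from the other axes once $\sum_i\lambda_i^{-1}<1$.

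### 4.3 Practical Algorithm

The exactly minimax rule requires an integral over the orthogonal group. One singular value decomposition can replace it.

> **Algorithm 1: Transfer by template alignment**
>
> **Input:** $\Gamma$, the sample sizes, and the means $\bar X_0,\dots,\bar X_K$.
> 1. Compute the template $(a_k)$ and its spectrum $\Lambda$.
> 2. Set $\bar X=N^{-1}\sum_kN_k\bar X_k$ and $M=\sum_kN_k\bar X_ka_k^\top$.
> 3. Decompose $M=U\operatorname{diag}(\sigma_i)V^\top$.
> 4. If $\sigma_i>0$, find the positive root $r_i$ of $\Phi(r_i)=\sigma_i^2$ and set $\hat m_i=\sigma_i/r_i$. Otherwise set $\hat m_i=0$.
>
> **Output:** $\hat\theta=\bar X+U\operatorname{diag}(\hat m_i)V^\top a_0$.

**Theorem 7** (proved in Appendix B.5). *Fix $B$. Uniformly over all instances with $\max_i\lambda_i\le Bd$, the risk of Algorithm 1 is $R^*+o(d/N_0)$.*

## 5 Examples

### 5.1 Settings

Let $d\ge2$, let $e_1,\dots,e_d$ be the standard basis, and give every task $N_0$ samples. For $\ell,\beta>0$, place the target at $\sqrt{\ell d/N_0}\,e_1$. Place $q$ sources at each of the points

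$$
\pm\sqrt{\beta d/N_0}\,e_i,\qquad i=2,\dots,d.
$$

Then $K=2q(d-1)$ and $N_0t_k=\beta+\ell$. The learner knows this configuration only up to a rigid motion.

### 5.2 Main Result

**Proposition 8** (proved in Appendix B.6).

*(a) If $\beta=\ell=1/4$ and $q=d$, then*

$$
R_Q\ge R_W\ge\frac d{10N_0},\qquad R^*\le\frac1{N_0}.
$$

*(b) Fix $q$ and $\beta$, and put $\tau=2q\beta$. Let $d\to\infty$ and then $\ell\downarrow0$. Then $T/d\to\tau$ and $R_W/R^*\to\max\{1,\tau\}$.*

In part (a), every source has $N_0t_k=1/2$. This is the favorable Case 1 of [1], in which a single source should be transferred in full. Yet pooling pays for a constant fraction of the $d$ parameters, while the optimal rule pays for at most two.

The sources lie in a hyperplane that misses the target, so every average of them is biased. However, they also determine the normal to that hyperplane, and $\Gamma$ gives the target's distance along it. The target sample is needed only to choose the side.

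Part (b) shows that the factor $1+T/d$ in Theorem 5(b) cannot be lowered below $T/d$.

### 5.3 Multi-Task Learning

In the multi-task setting of [1], each task serves as the target in turn. Let $R_W^{(k)}$ and $R^{*(k)}$ be the risks for target $k$. A large gain can occur for some tasks, but it cannot occur on average.

**Proposition 9** (proved in Appendix B.4). *For $d\ge2$ and every instance,*

$$
\sum_kN_kR_W^{(k)}\le2\sum_kN_kR^{*(k)}.
$$

*The constant 2 is best possible in each such dimension.*

## 6 Conclusion

We determined how much can be gained from the information used to define optimal transfer quantities. With few sources or small total discrepancy, signed weights extract essentially all of it. Otherwise, the sources can reveal the orientation of the task configuration, and using that orientation can reduce the target risk by an unbounded factor.

## References

[1] Q. Zhang, H. Fu, G. Huang, Y. Liang, C. Chu, T. Peng, Y. Wu, Q. Li, Y. Li and S.-L. Huang. A high-dimensional statistical method for optimizing transfer quantities in multi-source transfer learning. NeurIPS, 2025. arXiv:2502.04242.

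[2] Q. Zhang, C. Chu, H. Fu, T. Peng, Y. Wu, G. Huang, Y. Li and S.-L. Huang. Unified optimization of source weights and transfer quantities in multi-source transfer learning: an asymptotic framework. arXiv:2601.10779.

[3] X. Tong, X. Xu, S.-L. Huang and L. Zheng. A mathematical framework for quantifying transferability in multi-source transfer learning. NeurIPS, 2021.

[4] G. Blanchard, J.-B. Fermanian and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[5] A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

[6] X. Zhang, J. Blanchet, S. Ghosh and M. S. Squillante. A class of geometric structures in transfer learning: minimax bounds and optimality. arXiv:2202.11685.

[7] P. H. Schönemann. A generalized solution of the orthogonal Procrustes problem. *Psychometrika* 31, 1966.

[8] U. Grenander, M. I. Miller and A. Srivastava. Hilbert–Schmidt lower bounds for estimators on matrix Lie groups for ATR. *IEEE Trans. PAMI* 20, 1998.

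[9] S. Luo. Uncertainty quantification of least squares estimator for generalized orthogonal Procrustes problems. arXiv:2612.00054.

[10] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 2011.

[11] E. Troiani, V. Erba, F. Krzakala, A. Maillard and L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.

[12] C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symposium*, 1956.

[13] E. Brézin and D. J. Gross. The external field problem in the large N limit of QCD. *Phys. Lett. B* 97, 1980.

[14] J. Kaneko. Selberg integrals and hypergeometric functions associated with Jack polynomials. *SIAM J. Math. Anal.* 24, 1993.

[15] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

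## Appendix A: Extended Related Work

**Transfer learning theory.** The weighting formula in Lemma 2 is a signed version of the optimizations in [2, 3]. For one source, our problem amounts to estimating a normal mean of known length. The near-optimality of linear shrinkage for that problem in high dimension goes back to Stein [12].

**Matrix estimation.** Setting $\hat m_i=1$ in Algorithm 1 gives the Procrustes rule [7]. Lower bounds from posterior means on matrix groups appear in [8]. The denominators $\lambda_i+\lambda_j$ are familiar from low-noise Procrustes analysis; see [9] for a recent treatment. Theorem 4 holds at every noise level.

Finding an optimal spectral rule from resolvent overlaps is an idea of Ledoit and Péché [10]. Troiani et al. [11] compute the total denoising error, by physics methods, for priors that are invariant on both sides. Our signal $O\Lambda^{1/2}$ is invariant on one side only, and we need the error of each individual column.

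The normalizing constant of our posterior is the orthogonal analogue of the integral studied by Brézin and Gross [13], which has a large-dimension phase transition. We do not use their formula. Lemma 10 uses an integral representation due to Kaneko [14].

## Appendix B: Proofs

### B.1 Proof of Lemma 2

Up to terms free of $(c,O)$, the log-likelihood is

$$
N\langle\bar X,c\rangle-\tfrac N2\|c\|^2+\langle M,O\rangle,
$$

with $\bar X$ and $M$ as in Algorithm 1. These statistics are sufficient and independent. Their laws are $\bar X\sim\mathcal N(c,I/N)$ and $M\overset d=Y\Lambda^{1/2}$.

Under the Haar prior, the posterior density of $O$ is proportional to $e^{\langle M,O\rangle}$. Its mean $\bar O(M)$ is therefore *equivariant*: $\bar O(UMV^\top)=U\bar O(M)V^\top$ for all orthogonal $U,V$.

For any equivariant $f$, the law of $O^\top f(M)-I$ does not depend on $O$. This law is also invariant under conjugation by diagonal sign matrices, so distinct columns have expected inner product zero. Hence $\bar X+f(M)a_0$ has the constant risk

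$$
\frac d{2N}+\frac12\sum_ja_{0j}^2\,\mathbb E\|f(M)e_j-o_j\|^2. \tag{6}
$$

Taking $f=\bar O$ proves the upper bound on $R^*$.

For the lower bound, give $c$ an independent, compactly supported prior with finite Fisher information. The posterior factorizes, so the Bayes errors for $c$ and $Oa_0$ add. As the prior on $c$ is dilated, its Bayes squared error tends to $d/N$ by the van Trees inequality.

To compute $R_W$, write $\omega_k=N_k/N+\sqrt{N_k}\,u_k$, where $\sum_k\sqrt{N_k}\,u_k=0$. Let $A$ have columns $\sqrt{N_k}\,a_k$, so that $AA^\top=\Lambda$. Twice the risk is

$$
d/N+d\|u\|^2+\|Au-a_0\|^2.
$$

The unconstrained minimizer $u=A^\top(dI+\Lambda)^{-1}a_0$ satisfies the constraint and gives the stated value. ∎

### B.2 Proof of Lemma 1

The assumptions give $D(P_\theta\|P_{\theta'})\asymp\|\theta-\theta'\|^2$. The ratio of the two sides tends to $1/2$ as both points approach $\theta^\circ$.

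Given an estimator, let $\hat v$ be the projection of $\sqrt n(\hat\theta-\theta^\circ)$ onto the ball of radius $B$. Then, uniformly,

$$
nD(P_{\theta_0}\|P_{\hat\theta})\ge\tfrac12\|\hat v-v_0\|^2-o(1).
$$

Any subsequence has a further subsequence along which $\hat v$ and the scores converge jointly in law. By Le Cam's third lemma, $\hat v$ then converges in law under every local parameter. The limit laws are those of one randomized estimator in the Gaussian model [16, Theorem 7.10]. Thus $\liminf nR_{n,B}$ is at least the Gaussian minimax risk subject to $\|v_0\|\le B$. The priors in B.1 show that this risk tends to $R^*$.

Conversely, apply the rule $\bar X+\bar O(M)a_0$ to the rescaled maximum likelihood estimates of the individual tasks, and project onto the parameter set. These estimates converge in law to the Gaussian observations and have bounded fourth moments, uniformly over bounded local parameters. The rule is continuous and has linear growth. Its rescaled risk therefore converges uniformly to $R^*$. ∎

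### B.3 Proof of Theorem 4

**Lower bound.** By the symmetries in B.1, $\mathbb E_O[\bar Oe_j]=\gamma o_j$ for a constant $\gamma$. Since $\bar O$ is a conditional mean,

$$
\gamma=\mathbb E\|\bar Oe_j\|^2=1-\varepsilon_j.
$$

For $i\ne j$, differentiate the identity $\mathbb E_O[\bar Oe_j]=\gamma o_j$ along $O=\exp\{s(e_ie_j^\top-e_je_i^\top)\}$ at $s=0$. This gives

$$
\mathbb E_I\left[\bar O_{ij}\left(\sqrt{\lambda_j}Z_{ij}-\sqrt{\lambda_i}Z_{ji}\right)\right]=\gamma.
$$

By Cauchy–Schwarz, $\mathbb E_I\bar O_{ij}^2\ge\gamma^2/(\lambda_i+\lambda_j)$. Also $\mathbb E_I\bar O_{jj}^2\ge\gamma^2$. Summing over the column gives $\gamma\ge\gamma^2(1+h_j)$, which is the lower bound in (3).

**Upper bound.** The zero estimator gives $\varepsilon_j\le1$. For the other bound, let

$$
\mathcal J=\{i\ne j:\lambda_i\ge\lambda_j\},\qquad p=|\mathcal J|.
$$

Let $P$ project onto the span of the columns $y_i$ of $Y$ with $i\in\mathcal J$, and put $\tilde o_j=(I-P)y_j/\sqrt{\lambda_j}$. Its error may be computed at $O=I$, where it equals

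$$
\mathbb EP_{jj}+(d-p)/\lambda_j. \tag{7}
$$

The coordinates outside $\mathcal J$ are exchangeable, and $\operatorname{tr}P=p$. Hence

$$
(d-p)\,\mathbb EP_{jj}=\sum_{i\in\mathcal J}\mathbb E(1-P_{ii}). \tag{8}
$$

Fix $i\in\mathcal J$ and condition on the other columns indexed by $\mathcal J$. Their orthogonal complement has dimension $k=d-p+1\ge2$. Let $v$ and $\mu$ be the projections of $y_i$ and $\sqrt{\lambda_i}e_i$ onto this complement. Then $v\sim\mathcal N(\mu,I_k)$ and

$$
\lambda_i(1-P_{ii})=\|f(v)\|^2,\qquad f(v)=\mu-\langle\mu,v\rangle v/\|v\|^2.
$$

Since $\|f\|^2=-\langle v-\mu,f\rangle$, Gaussian integration by parts gives

$$
\mathbb E\|f\|^2=(k-1)\,\mathbb E\frac{\langle\mu,v\rangle}{\|v\|^2}
=(k-1)\left(1-\lim_{\eta\downarrow0}\mathbb E\operatorname{div}\frac v{\|v\|^2+\eta}\right)\le k-1.
$$

The last step holds because the divergence is nonnegative for $k\ge2$. Now (8) gives $\mathbb EP_{jj}\le\sum_{i\in\mathcal J}1/\lambda_i$, and (7) proves (3).

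Finally, (3) implies

$$
\varepsilon_j\le\min(1,2h_j)+\frac1{\lambda_j}\le\frac{3h_j}{1+h_j}+\frac1{\lambda_j}.
$$

Lemma 2 and (2) complete the proof. ∎

### B.4 Proofs of Theorem 5 and Propositions 3 and 9

The sharpness claims use a low-noise refinement of (3). For fixed $\Lambda$ with $\lambda_j>0$,

$$
\limsup_{s\to\infty}s\,\varepsilon_j(s\Lambda)\le\sum_{i\ne j}\frac1{\max(\lambda_i,\lambda_j)}. \tag{9}
$$

To see this, use the estimator $\tilde o_j/\|\tilde o_j\|$. At $O=I$, it is a bounded function of $\Lambda^{1/2}+Z/\sqrt s$ that is smooth near $\Lambda^{1/2}$. Its error times $\sqrt s$ is therefore at most $C\|Z\|$. This rescaled error converges to

$$
-\sum_{i\in\mathcal J}\frac{Z_{ji}}{\sqrt{\lambda_i}}e_i+\sum_{i\notin\mathcal J\cup\{j\}}\frac{Z_{ij}}{\sqrt{\lambda_j}}e_i .
$$

Dominated convergence gives (9).

**Theorem 5(a).** If $K<d$, at least $d-K$ eigenvalues vanish. Hence $h_j\ge(d-K)/\lambda_j$, and

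$$
\varepsilon_j\ge\frac{d-K}{d-K+\lambda_j}\ge\frac{d-K}d\cdot\frac d{d+\lambda_j}.
$$

Lemma 2 gives the upper bound on the ratio.

For sharpness, let $K\le d$. Fix $N_0$ and $K+1$ affinely independent points, and take $N_1=\dots=N_K=n$. Put $p_j=N_0a_{0j}^2/\lambda_j$. With $A$ as in B.1, the matrix $A^\top\Lambda^+A$ projects onto the orthogonal complement of $(\sqrt{N_k})_k$. Therefore $\sum_jp_j=1-N_0/N$.

As $n\to\infty$, the spread of the sources sends $K-1$ eigenvalues to infinity. The remaining positive eigenvalue stays bounded, because the scatter normal to the sources' affine hull stays bounded. Since $a_0$ is bounded, the weights $p_j$ concentrate on this eigenvalue.

Dilate the points by $\sqrt s$, which leaves each $p_j$ unchanged. Let $s\to\infty$ and then $n\to\infty$. Lemma 2 and (9) give

$$
2N_0R_W\to d,\qquad \limsup 2N_0R^*\le d-K.
$$

For $K>d$, start from the example with $d$ sources and split one source into several.

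**Theorem 5(b).** By Cauchy–Schwarz and (2), $h_j\ge(d-1)^2/((d-1)\lambda_j+Td)$. Thus

$$
\frac1{\varepsilon_j}\le1+\frac{\lambda_j}{d-1}+\frac{Td}{(d-1)^2}\le\left(\frac d{d-1}\right)^2\left(1+\frac Td\right)\frac{d+\lambda_j}d .
$$

Apply Lemma 2. ∎

**Proposition 3.** Put $u=N_0t_1$ and $v=N_0/N_1$. In units of $d/(2N_0)$,

$$
R_Q=\min_{0\le\omega\le1/(1+v)}(1-\omega+u\omega^2),\qquad R_W=\frac{u+v}{1+u+v}.
$$

If $2u\ge1+v$, then

$$
\frac{R_Q}{R_W}\le\left(1-\frac1{4u}\right)\left(1+\frac1u\right)\le\frac{25}{16}.
$$

Equality is approached at $u=2/3$ as $v\to0$. If $2u<1+v$, the endpoint $\omega=1/(1+v)$ gives $R_Q/R_W\le1+u/(1+v)\le3/2$. Combine these bounds with $R^*\le R_W\le\frac d{d-1}R^*$. ∎

**Proposition 9.** Let $S=\sum_j\lambda_j/(d+\lambda_j)$, so that $S\le d$. By Lemma 2,

$$
2\sum_kN_kR_W^{(k)}=d+dS,\qquad 2\sum_kN_kR^{*(k)}=d+\sum_j\lambda_j\varepsilon_j.
$$

By (3) and the concavity of $x/(1+x)$, we have $\varepsilon_j\ge\sum_{i\ne j}(d-1+\lambda_i+\lambda_j)^{-1}$. Therefore

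$$
\sum_j\lambda_j\varepsilon_j\ge\sum_{i<j}\frac{\lambda_i+\lambda_j}{d+\lambda_i+\lambda_j}\ge\frac{d-1}2S.
$$

The inequality follows because $d+(d-1)S/2\ge(d+dS)/2$.

Every positive spectrum occurs when $K=d$. Dilate such a spectrum, and then let the ratios of consecutive eigenvalues grow. The first total tends to $d+d^2$. By (9), the second is asymptotically at most $d+\binom d2=(d+d^2)/2$. ∎

### B.5 Proofs of Theorems 6 and 7

Lemma 10 shows that the Bayes rule is a regular function of the singular values. Lemma 11 collects properties of $\Phi$. Lemma 12 finds the best regular function for bounded spectra. We then remove the bound on the spectrum.

**Lemma 10.** *If $M=U\operatorname{diag}(\sigma_k)V^\top$, then $\bar O(M)=U\operatorname{diag}(m_k)V^\top$, where $0\le m_k\le1$. For positive singular values, $|m_k-m_l|\le|\log\sigma_k-\log\sigma_l|$.*

*Proof.* Put $x_k=\sigma_k^2$ and $F(x)=\int e^{\langle M,O\rangle}dO$. Equivariance gives the diagonal form, with $m_k=2\sigma_k\partial_k\log F$ and $|m_k|\le1$.

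By [15, Theorems 7.4.1 and 7.5.6], $F(x)={}_0F_1(d/2;x/4)$, and it is the unique symmetric function, analytic at 0, that satisfies $F(0)=1$ and $\mathcal D_kF=F$ for all $k$. Here

$$
\mathcal D_k=4x_k\partial_k^2+2\partial_k+2\sum_{l\ne k}\frac{x_k\partial_k-x_l\partial_l}{x_k-x_l}.
$$

Following [14], define polynomials, normalized by $F_n(0)=1$, through

$$
F_n(x)\propto\int_{\mathbb R_+^n}\prod_{a<b}(z_a-z_b)^4\prod_ae^{-z_a/(2n)}\prod_{a,l}(z_a+x_l)\,dz.
$$

Put $v_{al}=1/(z_a+x_l)$ and integrate by parts with the vector field $(z_av_{ak})_a$. Under the probability law proportional to the integrand, this gives

$$
\mathbb E\left[4x_k\sum_{a<b}v_{ak}v_{bk}+\sum_av_{ak}+\sum_{l\ne k}\sum_a\frac{x_kv_{ak}-x_lv_{al}}{x_k-x_l}+\frac{x_k}{2n}\sum_av_{ak}\right]=\frac12 .
$$

Equivalently, $\mathcal D_kF_n=F_n-x_k\partial_kF_n/n$. Every term in the bracket is nonnegative, so $\partial_k\log F_n\le1/2$ on the positive orthant. The coefficients of $F_n$ are nonnegative, so $|F_n(x)|\le\exp(\sum_l|x_l|/2)$ on $\mathbb C^d$. Montel's theorem and uniqueness give $F_n\to F$ locally uniformly.

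Now $\partial_k\log F_n=\mathbb E\sum_a(z_a+x_k)^{-1}$, with the same law for every $k$. Hence $\sigma_k\le\sigma_l$ implies

$$
m_k/\sigma_k\ge m_l/\sigma_l\ge0,\qquad \sigma_km_k\le\sigma_lm_l.
$$

These inequalities give the claim. ∎

For a measure $\rho$ on $[0,\infty)$ of mass at most 1, put $h_\rho(r)=\int\rho(ds)/(s+r)$. Define $\Phi_\rho$ and $\mathcal E_\rho$ from $h_\rho$ as in Section 4.2. If $\rho=d^{-1}\sum_i\delta_{\lambda_i/d}$, a change of variables gives $\mathcal E(\lambda)=\mathcal E_\rho(\lambda/d)$. We will often use that $|rh_\rho(r)|\le1$ when $\operatorname{Re}r\ge0$.

**Lemma 11.**

*(i) For $z>0$, the equation $\Phi_\rho(\zeta)=-z$ has at most one root $\zeta_z$ in the upper half-plane. The value $\mathcal E_\rho(\ell)$ lies in $[0,1]$. It is jointly continuous in $\ell>0$ and $\rho$, under vague convergence of $\rho$.*

*(ii) For $x>0$, the equation $\Phi_\rho(r)=x$ has a unique positive root $r(x)$, and $r(x)\ge\sqrt x$. This root extends analytically to $\mathbb C\setminus(-\infty,0]$, with $0\le\arg r(w)\le\frac12\arg w$ for $\operatorname{Im}w>0$.*

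*(iii) Let $\rho$ have finite support. For almost every $z>0$, the boundary value $r(-z+i0)$ equals $\zeta_z$ if that root exists, and is real otherwise. Moreover,*

$$
\frac1{r(x)}=\frac1\pi\int_0^\infty\frac{\operatorname{Im}\zeta_z}{|\zeta_z|^2}\frac{dz}{x+z},\qquad \lim_{\ell\downarrow0}\mathcal E_\rho(\ell)=\min\{1,h_\rho(0)\}. \tag{10}
$$

*Proof.* (i) Suppose first that $\rho$ has finite support, with $n$ positive atoms. The numerator of $\Phi_\rho+z$ has degree $n+2$. Sign changes give a root between any two consecutive poles, and one between the last pole and 0. This accounts for $n$ negative roots and leaves only two others. Hurwitz's theorem extends the uniqueness claim to all $\rho$.

Take imaginary parts of the equation after dividing it by $\zeta^2$, and again after dividing it by $\zeta$. This gives

$$
\int\frac{\rho(ds)}{|s+\zeta|^2}=\frac{2z\operatorname{Re}\zeta}{|\zeta|^4},\qquad
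1=\int\frac{s\,\rho(ds)}{|s+\zeta|^2}+\frac z{|\zeta|^2}.
$$

Thus $\operatorname{Re}\zeta\ge0$ and $z\le|\zeta|^2\le z+|\zeta|$. It follows that

$$
0\le\frac\ell\pi\frac{\operatorname{Im}\zeta}{|\zeta|^2|\ell+\zeta|^2}\le\frac{\ell}{\pi\sqrt z\,(\ell^2+z)}. \tag{11}
$$

The right side has integral 1, so $\mathcal E_\rho(\ell)\in[0,1]$.

Vague convergence of $\rho$ implies locally uniform convergence of $h_\rho$ off $(-\infty,0]$. If the limiting equation has a root in the upper half-plane, the approximating roots converge to it by Hurwitz's theorem. Otherwise their imaginary parts tend to zero. Dominated convergence proves continuity.

(ii) On the positive axis, $\Phi_\rho(r)\le r^2$, and $\Phi_\rho$ is strictly increasing wherever it is positive. It tends to infinity, which proves the first claim. Consider the iteration

$$
r_0=\sqrt w,\qquad r_{n+1}=\sqrt{w+r_n^2h_\rho(r_n)}.
$$

If $0\le\arg r\le\frac12\arg w$, then $0\le\arg(r^2/(s+r))\le\arg w$ for $s\ge0$. By induction, each iterate is analytic, satisfies the argument bound, and has modulus at most $1+\sqrt{|w|}$. For $w>0$, the iterates increase to $r(w)$. Vitali's theorem gives the extension.

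(iii) We have $\bigl||r|^2-|w|\bigr|\le|r|$. So any boundary value at $-z$ is a nonzero root of $\Phi_\rho+z$ with nonnegative real and imaginary parts. It must be one of the two remaining roots from (i), which proves the first claim.

The function $1/r$ is positive on $(0,\infty)$ and has nonpositive imaginary part in the upper half-plane. It is therefore a Stieltjes function. It is locally bounded up to the negative axis, and $1/r(x)\le x^{-1/2}$. Its representation thus has no singular part and no constant term. Stieltjes inversion gives the first formula in (10).

For the limit, substitute $z=\ell^2y$ and $\zeta=\ell\xi$ in (4). The equation becomes

$$
\xi^2\bigl(1-h_\rho(\ell\xi)\bigr)=-y,
$$

and (11) gives a dominating function independent of $\ell$. If $h_\rho(0)<1$, then $\xi\to i\sqrt{y/(1-h_\rho(0))}$, and the term subtracted in (4) tends to $1-h_\rho(0)$. If $h_\rho(0)\in[1,\infty]$, then $\xi$ has no limit point in the open upper half-plane, so that term tends to zero. ∎

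This proves (5). In the next lemma we allow the matrix size to be smaller than the scale $d$.

**Lemma 12.** *Let $d\to\infty$. Suppose that $\Lambda$ has size at most $d$, that $\|\Lambda\|\le Bd$, that $d^{-1}\sum_i\delta_{\lambda_i/d}\to\rho$, and that $\lambda_j/d\to\ell>0$. Then the matrix $U\operatorname{diag}(\hat m_i)V^\top$ of Algorithm 1 estimates column $o_j$ with mean squared error $\varepsilon_j+o(1)$. If $\rho$ has finite support, then $\varepsilon_j\to\mathcal E_\rho(\ell)$.*

*Proof.* It suffices to prove the claims along a further subsequence of any subsequence. Take $O=I$ and divide $M$ by $d$, so that

$$
M=L+W,\qquad L=\Lambda/d=\operatorname{diag}(\ell_i),\qquad W=ZL^{1/2}/\sqrt d .
$$

Define

$$
\mu_d=\sum_kV_{jk}^2\,\delta_{\sigma_k},\qquad \nu_d=\sum_kU_{jk}V_{jk}\,\delta_{\sigma_k}.
$$

The squared error of $U\operatorname{diag}(m(\sigma_k))V^\top$ in column $j$ is

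$$
1-2\int m\,d\nu_d+\int m^2\,d\mu_d. \tag{12}
$$

Here $\mu_d$ is a probability measure, and $|\nu_d|(A)\le\mu_d(A)^{1/2}$ by Cauchy–Schwarz. Also $\|M\|\le B+3\sqrt B$ with probability tending to 1. We may therefore assume that $\mathbb E\mu_d\to\mu$ and $\mathbb E\nu_d\to\nu$ weakly, with compactly supported limits.

*Step 1: resolvent equations.* Fix $w\notin[0,\infty)$, and put

$$
G=(M^\top M-w)^{-1},\quad g_i=\mathbb EG_{ii},\quad b_i=\mathbb E(MG)_{ii},\quad
\gamma=\frac{\mathbb E\operatorname{tr}G}d,\quad \alpha=\frac{\mathbb E\operatorname{tr}LG}d.
$$

Gaussian integration by parts gives

$$
\mathbb E(WG)_{ii}=-\frac1d\,\mathbb E\bigl[\operatorname{tr}(LG)\,(MG)_{ii}+(MGLG)_{ii}\bigr],
$$

$$
\mathbb E(W^\top MG)_{ii}=-\frac{\ell_i}d\,\mathbb E\bigl[w\operatorname{tr}(G)\,G_{ii}+(GM^\top MG)_{ii}\bigr].
$$

The norms of $G$, $MG$ and $MGM^\top$ are bounded in terms of $w$. Hence $G_{ii}$, $(MG)_{ii}$ and the normalized traces are $O(d^{-1/2})$-Lipschitz in $Z$. By the Gaussian Poincaré inequality, their variances are $O(1/d)$. Using $M^\top MG=I+wG$, we obtain, uniformly in $i$,

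$$
(1+\alpha)b_i=\ell_ig_i+O(1/d),\qquad \ell_ib_i-w(1+\ell_i\gamma)g_i=1+O(1/d). \tag{13}
$$

*Step 2: uniform convergence of the loss.* At $w=-z<0$, we have $0\le\alpha\le B\gamma$. Equation (13) and the arithmetic–geometric mean inequality give

$$
1+o(1)=g_j\left(\frac{\ell_j^2}{1+\alpha}+z(1+\ell_j\gamma)\right)\ge2g_j\sqrt{z\ell_j^3/B}.
$$

Since $\mu_d([0,\sqrt z])\le2zG_{jj}$, it follows that $\limsup_d\mathbb E\mu_d([0,\eta])=O(\eta)$. So neither $\mu_d$ nor $\nu_d$ accumulates mass at zero.

Linear combinations of the functions $(\sigma^2-w)^{-1}$ approximate every continuous function on a compact subinterval of $[0,\infty)$. The variance bounds therefore give $\mu_d\to\mu$ and $\nu_d\to\nu$ weakly in probability. By the Arzelà–Ascoli theorem, (12) converges in probability uniformly over all $[0,1]$-valued functions $m$ that are 1-Lipschitz in $\log\sigma$. By Lemma 10, the Bayes rule uses such a function for every realization of $M$.

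*Step 3: an identity between $\mu$ and $\nu$.* Let

$$
g(w)=\int\frac{d\mu}{\sigma^2-w},\qquad b(w)=\int\frac{\sigma\,d\nu}{\sigma^2-w}.
$$

We claim that, for nonreal $w$,

$$
b(w)-\frac w{r(w)}\,g(w)=\frac1{\ell+r(w)}. \tag{14}
$$

Take $w=it$ with $t$ large, and pass to limit points of $\alpha$ and $\gamma$. Both are $O(1/t)$. Factor

$$
Q(s):=s^2-w(1+\alpha)(1+s\gamma)=(s+r_+)(s+r_-),
$$

where $r_\pm=\pm\sqrt w+O(1)$. Comparing coefficients gives $r_+r_-=-w(1+\alpha)$ and $\gamma=1/r_++1/r_-$. Solving (13) and averaging over $i$ gives

$$
g(w)=\frac{1+\alpha}{Q(\ell)},\quad b(w)=\frac\ell{Q(\ell)},\quad
\int\frac{\rho(ds)}{Q(s)}=\frac\gamma{1+\alpha},\quad \int\frac{s\,\rho(ds)}{Q(s)}=\frac\alpha{1+\alpha}.
$$

Hence $h_\rho(r_+)=(\alpha+r_-\gamma)/(1+\alpha)$, and

$$
\Phi_\rho(r_+)=\frac{r_+^2(1-r_-\gamma)}{1+\alpha}=-\frac{r_+r_-}{1+\alpha}=w.
$$

Both $r_+$ and $r(w)$ equal $\sqrt w+O(1)$. On the segment between them, $\Phi_\rho'=2\sqrt w+O(1)$. So $r_+=r(w)$ for large $t$. The left side of (14) is then $(\ell+r_-)/Q(\ell)=1/(\ell+r_+)$. The identity theorem and complex conjugation prove the claim.

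*Step 4: the optimal function.* The right side of (14) and the function $w/r(w)$ are analytic across $(0,\infty)$. Stieltjes inversion therefore gives $\sigma\,d\nu=\sigma^2r(\sigma^2)^{-1}d\mu$. That is,

$$
d\nu=\hat m\,d\mu,\qquad \hat m(\sigma)=\sigma/r(\sigma^2).
$$

The limit of (12) is thus

$$
1-\int\hat m^2\,d\mu+\int(m-\hat m)^2\,d\mu.
$$

The loss is bounded, so Step 2 gives $\liminf\varepsilon_j\ge1-\int\hat m^2d\mu$. The rescaled function used by Algorithm 1 takes values in $[0,1]$ and converges to $\hat m$ locally uniformly on $(0,\infty)$. Its error therefore converges to this lower bound. Its error is also at least $\varepsilon_j$, which proves the first claim.

*Step 5: the value.* Let $\rho$ have finite support. Multiply (14) by $r(w)$, let $w\to-z+i0$, and take imaginary parts. Since $b(-z)$ and $g(-z)$ are real, we get

$$
b(-z)=\frac\ell{|\ell+\zeta_z|^2}
$$

for almost every $z$ at which $\zeta_z$ exists. By (10) and Tonelli's theorem,

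$$
\int\hat m^2\,d\mu=\int\frac{\sigma\,d\nu}{r(\sigma^2)}=\frac1\pi\int_0^\infty\frac{\operatorname{Im}\zeta_z}{|\zeta_z|^2}\,b(-z)\,dz=1-\mathcal E_\rho(\ell).\qquad∎
$$

**Proof of Theorem 6.** Take any sequence of spectra such that $d^{-1}\sum_i\delta_{\lambda_i/d}\to\rho$ vaguely and $\lambda_j/d\to\ell\in(0,\infty)$. For an integer $n$, consider the grid $\{0,1/n,2/n,\dots,n\}$. We modify the values $\lambda_i/d$ with $i\ne j$ in two ways.

- Round each value down to the grid. This can only increase $\varepsilon_j$, because the new observations can be simulated by adding noise.
- Round each value up to the grid, and reveal $o_i$ whenever $\lambda_i/d>n$. This can only decrease $\varepsilon_j$. Given the revealed columns, the others are Haar distributed in their orthogonal complement, so we obtain the same problem with a smaller matrix.

Along a subsequence, both rounded spectral measures converge for every $n$. Their limits have finite support and tend vaguely to $\rho$ as $n\to\infty$. Lemmas 12 and 11(i) give $\varepsilon_j\to\mathcal E_\rho(\ell)$.

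The measures of mass at most 1 form a vaguely compact set. Using Lemma 11(i) again, we conclude that for each $\eta>0$,

$$
\sup\bigl\{|\varepsilon_j-\mathcal E(\lambda_j)|:\ \eta\le\lambda_j/d\le1/\eta\bigr\}\to0, \tag{15}
$$

where the supremum is over all spectra of size $d$.

The best scalar multiple of $y_j$ gives $\varepsilon_j\le d/(d+\lambda_j)$. Every pair $(\rho,\ell)$ arises from a sequence as above, so $\mathcal E_\rho(\ell)\le1/(1+\ell)$ as well.

Now split $\sum_ja_{0j}^2|\varepsilon_j-\mathcal E(\lambda_j)|$ into three parts.

- Indices with $\lambda_j<\eta d$ contribute at most $\eta d/N_0$, by (2).
- Indices with $\lambda_j>d/\eta$ contribute at most $\eta\|a_0\|^2\le\eta Bd/N_0$.
- The remaining indices contribute $o(d/N_0)$, by (15).

Let $\eta\downarrow0$ and apply Lemma 2. ∎

**Proof of Theorem 7.** The matrix used by Algorithm 1 is equivariant, so (6) applies. Each column has squared error at most 4. By (2), the indices with $\lambda_j<\eta d$ add at most $2\eta d/N_0$ to the risk. For the other indices, Lemma 12 and compactness give error $\varepsilon_j+o(1)$ uniformly. Since $N_0\|a_0\|^2\le\|\Lambda\|\le Bd$, their total excess is $o(d/N_0)$. Let $\eta\downarrow0$. ∎

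### B.6 Proof of Proposition 8

Put $\kappa=K/(K+1)$. The template satisfies

$$
a_0=\kappa\sqrt{\ell d/N_0}\,e_1,\qquad \lambda_1=\kappa\ell d,\qquad \lambda_2=\dots=\lambda_d=2q\beta d.
$$

(a) Keep only the variance of the target mean and the bias along $e_1$. This gives

$$
R_W\ge\frac d{2N_0}\min_{\omega_0}\left(\omega_0^2+\frac{(1-\omega_0)^2}4\right)=\frac d{10N_0}.
$$

By Lemma 2 and (3),

$$
2N_0R^*\le\frac d{K+1}+\lambda_1\varepsilon_1\le\frac d{2d(d-1)+1}+1+\frac{d-1}{2d}\le2.
$$

(b) As $d\to\infty$, the spectral measure tends to $\delta_\tau$, and $T/d\to2q(\beta+\ell)$. Lemma 2, Theorem 6 and Lemma 11(i) give

$$
\frac{2N_0R_W}d\to\frac\ell{1+\ell},\qquad \frac{2N_0R^*}d\to\ell\,\mathcal E_{\delta_\tau}(\ell).
$$

By (10), $\mathcal E_{\delta_\tau}(\ell)\to\min\{1,1/\tau\}$ as $\ell\downarrow0$. ∎

## Appendix C: Limitations

**Known discrepancies.** As in the theorems of [1, 2], the learner knows $\Gamma$. Our lower bounds also apply to learners who must estimate it, but our upper bounds do not.

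**Asymptotics.** Theorems 6 and 7 give no rate of convergence. For non-Gaussian models, Lemma 1 sends the sample sizes to infinity before the dimension grows.

**Quantities versus weights.** For $K\ge2$, our upper limits on the improvement are relative to optimal signed weights. The loss of transfer quantities can be larger.
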